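\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dm}{\Delta_{\min}}
\newcommand{\dL}{\texttt{dLazy}}

\title{How Often Must Players Communicate in Decentralized Multi-player Multi-armed Bandits?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $M$ players who learn an optimal assignment to $N$ arms, when rewards depend on the player and every round of communication has a cost. The policy of Nayyar, Kalathil and Jain has regret $O(\log^{1+\delta}T)$ and uses order $\log T$ rounds. We give a policy that knows neither the horizon nor the gap $\Delta$ and has regret $O(\log T/\Delta)$. For independent rewards, the leading term has the optimal order $MN\log T/\Delta$. If the optimal matching is unique, the expected number of rounds over the infinite horizon is finite, and it is at most $(2+o(1))\log(1/\Delta)/\log\log(1/\Delta)$ as $\Delta\to0$. If there are ties, it is at most $(1+o(1))\log T/\log\log T$. For three or more players we prove that both counts are optimal, including the constants $2$ and $1$. The lower bound also covers signalling through collisions, and its proof uses the corners theorem of Ajtai and Szemer\'edi. As a consequence, we determine the order in $\Delta$ and $T$ of the number of collisions needed for logarithmic regret when the players have no other way to communicate.
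\end{abstract}

\section{Introduction}

In a multi-armed bandit, a player repeatedly chooses among arms with unknown reward distributions. She is judged by her \emph{regret}, the reward she loses by not knowing them. Lai and Robbins \cite{LR} showed that the best achievable regret grows logarithmically with the horizon $T$.

Spectrum sharing leads to a version with several players. Each radio picks a channel, the quality of a channel differs between radios, and radios on the same channel interfere. The best joint action is a maximum weight matching. No radio can find it alone, since each one samples only its own row of the weight matrix. The radios must therefore share information, and doing so is costly.

Nayyar, Kalathil and Jain \cite{NKJ}, building on \cite{KNJ}, add a cost $C$ to the regret for every exchange. When the gap is unknown, their policy $\mathtt{dE^3}$ has regret $O(\log^{1+\delta}T)$ and makes order $\log T$ exchanges. They ask for a lower bound that explains how much information sharing is needed. Later work \cite{BKMP,BEACON} removed the exponent $\delta$, but the communication of these policies still grows with $T$. Two questions remain. Can the players keep logarithmic regret at all times and yet stop communicating? And what is the least communication with which such regret is possible?

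We answer both questions. Let $\Delta$ be the difference in value between the best and the second best matching, which is zero if they tie. Put
\begin{equation}\label{eq:psi}
\tau=\min\{T,\Delta^{-2}\},\qquad \Psi(\tau)=\frac{\log\tau}{\log\log\tau}.
\end{equation}
We give a policy, \dL, with regret of the centralized order and at most $(1+o(1))\Psi(\tau)$ expected rounds of communication. We then show that, for $M\ge3$, every policy with regret of this order needs $(1-o(1))\Psi(\tau)$ rounds or collisions on some instance. Allowing regret $O(\log^{1+\delta}T)$ divides the optimal count by exactly $1+\delta$. So decentralization has an inherent cost, but when the optimal matching is unique this cost does not grow with the horizon.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:prior} reviews earlier results. Section~\ref{sec:policy} presents the policy and its guarantees, and Section~\ref{sec:lower} presents the lower bound. The proofs are in the appendices.

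\section{Model and problem formulation}\label{sec:model}

Logarithms are natural unless marked otherwise. The letter $c$ denotes an absolute constant that may change from line to line. In $o(\cdot)$ statements, $M$, $N$ and $\delta$ are fixed.

\subsection{Rewards and regret}

There are $M\ge2$ players and $N\ge M$ arms. As in \cite{NKJ}, the players are numbered and share a clock. There are $d=MN$ player--arm pairs. In slot $t$, the pair $e=(i,j)$ has a reward $S_e(t)\in[0,1]$ with unknown mean $\mu_e$. The arrays $(S_e(t))_e$ are i.i.d.\ over time. We speak of \emph{independent rewards} if the entries of each array are also independent.

In each slot, every player picks an arm or stays idle. Players on the same arm \emph{collide} and earn nothing. A player observes her own reward and whether she collided.

We identify a matching $k$, that is, a one-to-one map from players to arms, with its set of $M$ pairs. Let
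\[
V(k)=\sum_{e\in k}\mu_e,\qquad V^*=\max_kV(k),\qquad \Delta_k=V^*-V(k).
\]
Let $\Dm$ be the smallest positive $\Delta_k$, with $\Dm=M$ if there is none. The \emph{margin} $\Delta$ in \eqref{eq:psi} equals $\Dm$ if the optimal matching is unique, and is $0$ otherwise. The regret $R(T)$ is $TV^*$ minus the expected total reward of all players in the first $T$ slots.

\subsection{Communication}

At the end of any slot, any player may call a \emph{round} on the basis of her own history. In a round, all players may exchange whatever they know. Let $m(T)$ be the number of rounds in the first $T$ slots. Following \cite{NKJ}, the objective is
\begin{equation}\label{eq:costed}
\tilde R(T)=R(T)+C\,\E[m(T)].
\end{equation}
We charge for exchanges only, and not for computations that a player does by herself. Section~\ref{sec:impl} shows that our policy needs no separate channel, since both its calls and its messages can be sent through collisions.

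Because collisions carry information, a lower bound has to count them too. We call a slot a \emph{contact} if it contains a collision or is followed by a round.

\section{Prior work}\label{sec:prior}

\subsection{Centralized policies}

With a central controller, the problem is a combinatorial semi-bandit. The CUCB index has regret $O(M^2N\log T/\Dm)$ under any correlation between pairs \cite{Kveton}. For independent rewards, the ESCB index \cite{Combes} has leading term $O(MN\log^2(M)\log T/\Dm)$ \cite{DP}, and asymptotically optimal policies are known \cite{Cuvelier}. On some instances with independent rewards, every uniformly good policy has regret $\Omega(MN\log T/\Dm)$; see \cite{Combes} and \cite[Sec.~3.3]{Survey}.

\subsection{Multiplayer policies}

The main theorem of \cite{NKJ} assumes a unique optimal matching. When $\Dm$ is unknown, it gives
\begin{equation}\label{eq:nkj}
\tilde R(T)=O\Big(MN\Delta_{\max}\log^{1+\delta}T+MN\,C\log T+MN\,2^{(4/\Dm^2)^{1/\delta}}\Big).
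\end{equation}
Here $\Delta_{\max}=\max_k\Delta_k$, and $C$ grows with the precision of the messages. When $\Dm$ is known, the first term becomes $M^3N\Delta_{\max}\Dm^{-2}\log T$ and the last term disappears.

Bistritz and Leshem \cite{BL} obtained polylogarithmic regret without messages. Boursier and Perchet \cite{SIC} introduced deliberate collisions as a way to send bits. Using this device, M-ETC-Elim \cite{BKMP} has regret $O(M^3N\log T/\Dm)$ when $T$ is known and the optimal matching is unique. It uses order $\log(M^2\log T/\Delta^2)$ communication phases. The strongest result we know of is BEACON \cite{BEACON}, which needs neither assumption. Up to factors logarithmic in $N$, its regret is
\begin{equation}\label{eq:beacon}
O\big(M^2N\log T/\Dm+M^2N\log T\big),
\end{equation}
where the second term is the cost of communication.

\subsection{Communication in other bandit models}

More is known when all players see the same means. In that case, optimal regret is possible with bounded expected communication \cite{Wang}, because one player can do all the exploring. Regret $\tilde O(\sqrt T)$ is possible with no collisions at all \cite{BBS}, although optimal gap-dependent regret is not possible without communication \cite{LiuSellke}. In a model with common means, no collisions and a known horizon, Yang et al.\ \cite{DoE} use $O(MN\log(1/\Delta))$ messages. Their agents communicate when a local estimate drifts away from a shared one, and we borrow this idea.

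For batched bandits, $\Omega(\log T/\log\log T)$ batches are necessary for logarithmic regret \cite{Gao}. Karpov and Zhang \cite{KZ} prove a related trade-off for collaborating agents. In both models, the time of the next exchange is fixed at the previous one, and there are no collisions. These bounds therefore do not apply to our players, who can watch their own rewards and speak only when something changes.

\section{A policy with horizon-free communication}\label{sec:policy}

\subsection{The policy \dL}

The policy has a parameter $q\in\{1,2\}$. The choice $q=1$ is always allowed, while $q=2$ requires independent rewards. Put $\kappa=M^{2-q}$ and $\nu=M^{q-1}$. For a vector $n$ of play counts, the \emph{width} of a matching is
\[
w(k,n)=\Big(\sum_{e\in k}n_e^{-q/2}\Big)^{1/q}.
\]
This is the CUCB width for $q=1$ and the ESCB width for $q=2$.

The second parameter is a sequence with $l\le\lambda_l\le\lambda_{l+1}\le4\lambda_l$ for all $l\ge1$. The main choice is $\lambda_l=l$. Define
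\begin{equation}\label{eq:param}
L_l=560^2\big(\lambda_l+\nu\log(dl)\big),\qquad
\eps_l=5\sqrt{\kappa dL_l2^{-l}},\qquad b_l=\lceil2^{(l+1)/4}\rceil .
\end{equation}
We have not tried to make the numerical constants small.

All players hold the same \emph{public state}. It consists of the estimates $\hat\mu$ announced in the last round, the counts $n^\circ$ at that round, and the current counts $n$. From it they compute
\[
\hat V(k)=\sum_{e\in k}\hat\mu_e,\qquad \hat k\in\arg\max_k\hat V(k),\qquad
g(k)=\hat V(\hat k)-\hat V(k),\qquad\hat\Delta=\min_{k\ne\hat k}g(k).
\]
All ties are broken by a fixed common rule. Player $i$ also keeps the sample means $\overline X_e$ of her own pairs $e=(i,j)$, and these are private. Epoch $l$ has two phases.

\textbf{Learning phase:} For $2^l$ slots, the players follow an optimistic index built from the old estimates and the current counts, as is done in batched optimization \cite{Desautels}. The index is public. Hence the players never collide, and all of them can keep track of $n$.

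\textbf{Test phase:} Each player checks whether her private means have moved far enough to distort the public gaps $g$. The threshold is
\begin{equation}\label{eq:theta}
\theta_l=\min_k\frac{g(k)+\hat\Delta+\eps_l}{16\sum_{e\in k}(n^\circ_e)^{-1/2}} .
\end{equation}

\begin{algorithm}[h]
\caption{: \dL}
\begin{algorithmic}[1]
\STATE {\bf Epoch 0:} In slot $t=1,\dots,N$, player $i$ plays arm $i+t$ modulo $N$. Set $n_e=n_e^\circ=1$ and $\hat\mu_e=0$ for all $e$.
\FOR{$l=1,2,\dots$}
\STATE {\bf Learning phase:} In each of $2^l$ slots, play a matching $k$ that maximizes $\sqrt{L_l}\,w(k,n)-g(k)$. Update $n_e$ and $\overline X_e$ for $e\in k$.
\STATE {\bf Test phase:} A player calls a round if $\sqrt{n_e^\circ}\,|\overline X_e-\hat\mu_e|>\theta_l$ for one of her pairs $e$.
\IF{a round is called}
\STATE Every player announces her sample means, each rounded down to the grid $\{0,b_l^{-2},\dots,1-b_l^{-2}\}$. These values become $\hat\mu$. Set $n^\circ=n$.
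\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Rounds are rare for two reasons. First, at time $t$ the index needs the gaps only to accuracy about $\sqrt{\log t/t}$, whereas freshly announced estimates typically have accuracy about $\sqrt{1/t}$. One announcement therefore lasts until time about $t\log t$. Second, the term $\hat\Delta$ in \eqref{eq:theta} stops the threshold from shrinking once the best matching stands out. The players then keep exploring and testing, but with high probability they never speak again.

\subsection{Regret analysis}

The analysis uses the maximal form of Hoeffding's inequality.

\noindent{\bf Fact 1:} Let $\overline X_n$ be the average of the first $n$ terms of an i.i.d.\ sequence in $[0,1]$ with mean $\mu$. For every $x>0$,
\[
\Pb\big(|\overline X_{n'}-\mu|\ge x\text{ for some }n'\ge n\big)\le2\ee^{-2nx^2}.
\]
This follows from Ville's inequality applied to $\exp(\pm4xn'(\overline X_{n'}-\mu)-2x^2n')$, which are supermartingales by Hoeffding's lemma \cite{LS}.

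\begin{theorem}\label{thm:upper}
Run \dL\ with $q=1$, or with $q=2$ if the rewards are independent. No collision ever occurs, and $m(T)\le\log_2T$ on every sample path. Moreover, the following bounds hold on every instance.

\noindent(i) Let $H(T)=MN\big(\kappa\lambda_{\lceil\log_2T\rceil}+M\log N\big)$. For all $T\ge2$,
\[
R(T)\le c\,\min\Big\{\frac{H(T)}{\Dm},\ \sqrt{H(T)\,T}\Big\}.
\]

\noindent(ii) Let $\lambda_l=l^{1+\delta}$ with $\delta\in[0,1]$. If $\Delta>0$, then $\E[m(\infty)]\le c\log(MN/\Delta)$. Further, uniformly over instances and over $T\le\infty$,
\[
\E[m(T)]\le\frac{1+o(1)}{1+\delta}\,\Psi(\tau)\qquad\text{as }\tau=\min\{T,\Delta^{-2}\}\to\infty .
\]

\noindent(iii) Let $\lambda_l=\max\{l,G\}$. Then, uniformly over instances and over $G\ge\log_2T$,
\[
\E[m(T)]\le4+(1+o(1))\frac{\log T}{\log G}\qquad\text{as }T\to\infty .
\]
\end{theorem}

Appendix~\ref{app:upper} contains the proof.

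\begin{remark}
Take $\lambda_l=l$ and suppose that the optimal matching is unique. The objective \eqref{eq:costed} then satisfies
\[
\tilde R(T)\le c\,\frac{MN(\kappa\log T+M\log N)}{\Dm}+c\,C\log\frac{MN}{\Dm}.
\]
Compared with \eqref{eq:nkj}, the exponent $\delta$ and the exponential constant are gone, and the coefficient of $C$ does not depend on $T$. For $q=1$ we have $\kappa=M$, and the leading term matches that of \eqref{eq:beacon}. For $q=2$ we have $\kappa=1$. The leading term is then smaller by a factor $M$, and has the order of the centralized lower bound.
\end{remark}

\begin{remark}
For $q=1$ the policy takes polynomial time per slot. Maximizing the index is one assignment problem, and so is deciding whether a given number exceeds $\theta_l$. Finding $\hat\Delta$ takes $M$ more. We make no such claim for $q=2$.
\end{remark}

\subsection{Implementation through collisions}\label{sec:impl}

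Now suppose that rounds are not available, as in \cite{BKMP,BEACON}. We replace the test phase of epoch $l$ by a number of extra slots, whose rewards are not recorded. As in \cite{BKMP}, the players rest on the current matching $\hat k$ during these slots. A player \emph{signals} another by moving to her arm for one slot \cite{SIC}.

First, players $2,\dots,M$ each get one slot, in which they signal player 1 if they want a round. In the next $M-1$ slots, player 1 signals each of the others in turn, provided that some player, possibly herself, wants a round. If nobody wants one, no collision has occurred and the epoch ends.

Otherwise the means are announced. Each rounded mean consists of two digits in base $b_l$. For every sender, receiver, arm and digit, we reserve a block of $b_l$ slots. The sender signals exactly once in the block, and the position of the signal encodes the digit. The public state is updated after the last block.

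\begin{theorem}\label{thm:coll}
Let $\lambda_l=l^{1+\delta}$ with $\delta\in[0,1]$, and let $R(T)$ and $m(T)$ be the quantities bounded in Theorem~\ref{thm:upper}. In the first $T$ slots of this implementation, the expected number of slots with a collision is at most $2M^2N\,\E[m(T)]$. Its regret, including all signalling, is at most
\[
R(T)+4M^2N\,\E[m(T)]+c\,M^3N^{3/2}\sqrt{\log N}.
\]
\end{theorem}

Appendix~\ref{app:coll} contains the proof. Up to an additive constant, the theorem realizes \eqref{eq:costed} with $C=4M^2N$, whatever the precision of the messages. The communication term of \eqref{eq:beacon} is replaced by one that is bounded in $T$ when the optimal matching is unique, and is $O(\log T/\log\log T)$ in all cases.

\section{A matching lower bound}\label{sec:lower}

In this section the policy is arbitrary. It may know $T$, use shared randomness, leave players idle, and exchange entire histories in a round.

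The difficulty is that silence is informative. A player who is not called learns that the tests of the others have passed. Two players can even check that their estimates agree, by following schedules that collide only if they disagree. However, a call depends on one player and a collision on two. We exploit this by making the optimal matching depend on the sum of three privately observed numbers. The tool is the corners theorem, which Chandra, Furst and Lipton \cite{CFL} connected with three-party communication in its colouring form.

\noindent{\bf Fact 2:} Corners theorem (\cite{AS}; see also \cite[Ch.~2]{Zhao}).\\
For every $\gamma>0$ there is an integer $K$ such that every subset of $\{1,\dots,K\}^2$ with at least $\gamma K^2$ elements contains three points $(a_1,a_2)$, $(a_1+r,a_2)$, $(a_1,a_2+r)$ with $r>0$.

By reflecting both coordinates, such a set also contains three points of this form with $r<0$.

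\begin{theorem}\label{thm:lower}
For every $\eta\in(0,1)$ there is a constant $D\ge4$, depending only on $\eta$, with the following property. Let $N\ge M\ge3$, $G\ge1$ and $T\ge DG$. Suppose that a policy satisfies $R(T)\le G/\Dm$ on every instance with independent Bernoulli rewards and a unique optimal matching. Then, for every $\Delta\in[0,T^{-1/2}]$, there is an instance with independent Bernoulli rewards and margin $\Delta$ on which the expected number of contacts in the first $T$ slots is at least
\[
(1-\eta)\Big\lfloor\frac{\log T}{\log(DG)}\Big\rfloor .
\]
\end{theorem}

Appendix~\ref{app:lower} contains the proof. Applying the theorem at the horizon $\lfloor\tau\rfloor$ with $G=A\log^{1+\delta}\tau$, and combining it with Theorem~\ref{thm:upper}, gives the following.

\begin{corollary}\label{cor}
Fix $N\ge M\ge3$ and $\delta\in[0,1]$. Suppose that, for some constant $A$, a policy satisfies $R(T)\le A\log^{1+\delta}(T)/\Dm$ for all $T\ge2$ on all instances with independent Bernoulli rewards. Then its worst-case expected number of contacts by time $T$, over such instances with margin $\Delta$, is at least
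\[
\frac{1-o(1)}{1+\delta}\,\Psi(\tau)\qquad\text{as }\tau=\min\{T,\Delta^{-2}\}\to\infty .
\]
The policy \dL\ with $\lambda_l=l^{1+\delta}$ satisfies the hypothesis and attains this bound.
\end{corollary}

\begin{remark}
(i) For $\delta=0$, the optimal count is $(2+o(1))\log(1/\Delta)/\log\log(1/\Delta)$ over the infinite horizon, and $(1+o(1))\log T/\log\log T$ under ties.
(ii) When rounds are not available, every contact is a collision. By Theorems~\ref{thm:coll} and~\ref{thm:lower}, the optimal number of collisions is then $\Theta(\Psi(\tau))$ for fixed $M$ and $N$.
(iii) Theorem~\ref{thm:upper}(iii) and Theorem~\ref{thm:lower} also settle the trade-off at larger regret. For any $G\ge\log_2T$, regret $O(G/\Dm)$ takes $(1+o(1))\log T/\log G+O(1)$ contacts in the worst case.
\end{remark}

\section{Conclusion}

Players with different rewards can learn the optimal matching with regret of the centralized order, and they need only a finite expected amount of communication when that matching is unique. For three or more players, we have found the necessary number of contacts up to a factor $1+o(1)$.

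Three questions are left open. The lower bound does not cover two players. When only collisions are available, our upper and lower bounds differ by a factor of order $M^2N$. Finally, the implementation relies on observing collisions, and we do not know how many are needed when a player sees only her reward.

\begin{thebibliography}{99}
\bibitem{LR} T.~L. Lai and H.~Robbins, ``Asymptotically efficient adaptive allocation rules,'' \emph{Adv. Appl. Math.}, 1985.
\bibitem{NKJ} N.~Nayyar, D.~Kalathil and R.~Jain, ``On regret-optimal learning in decentralized multi-player multi-armed bandits,'' arXiv:1505.00553.
\bibitem{KNJ} D.~Kalathil, N.~Nayyar and R.~Jain, ``Decentralized learning for multiplayer multiarmed bandits,'' \emph{IEEE Trans. Inf. Theory}, 2014.
\bibitem{BKMP} E.~Boursier, E.~Kaufmann, A.~Mehrabian and V.~Perchet, ``A practical algorithm for multiplayer bandits when arm means vary among players,'' \emph{AISTATS}, 2020.
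\bibitem{BEACON} C.~Shi, W.~Xiong, C.~Shen and J.~Yang, ``Heterogeneous multi-player multi-armed bandits: Closing the gap and generalization,'' \emph{NeurIPS}, 2021.
\bibitem{Kveton} B.~Kveton, Z.~Wen, A.~Ashkan and C.~Szepesv\'ari, ``Tight regret bounds for stochastic combinatorial semi-bandits,'' \emph{AISTATS}, 2015.
\bibitem{Combes} R.~Combes, M.~S. Talebi, A.~Proutiere and M.~Lelarge, ``Combinatorial bandits revisited,'' \emph{NeurIPS}, 2015.
\bibitem{DP} R.~Degenne and V.~Perchet, ``Combinatorial semi-bandit with known covariance,'' \emph{NeurIPS}, 2016.
\bibitem{Cuvelier} T.~Cuvelier, R.~Combes and E.~Gourdin, ``Asymptotically optimal strategies for combinatorial semi-bandits in polynomial time,'' \emph{ALT}, 2021.
\bibitem{Survey} E.~Boursier and V.~Perchet, ``A survey on multi-player bandits,'' \emph{J. Mach. Learn. Res.}, 2024.
\bibitem{BL} I.~Bistritz and A.~Leshem, ``Distributed multi-player bandits -- a Game of Thrones approach,'' \emph{NeurIPS}, 2018.
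\bibitem{SIC} E.~Boursier and V.~Perchet, ``SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits,'' \emph{NeurIPS}, 2019.
\bibitem{Wang} P.-A. Wang, A.~Proutiere, K.~Ariu, Y.~Jedra and A.~Russo, ``Optimal algorithms for multiplayer multi-armed bandits,'' \emph{AISTATS}, 2020.
\bibitem{BBS} S.~Bubeck, T.~Budzinski and M.~Sellke, ``Cooperative and stochastic multi-player multi-armed bandit: Optimal regret with neither communication nor collisions,'' \emph{COLT}, 2021.
\bibitem{LiuSellke} A.~Liu and M.~Sellke, ``The Pareto frontier of instance-dependent guarantees in multi-player multi-armed bandits with no communication,'' \emph{COLT}, 2022.
\bibitem{DoE} L.~Yang, X.~Wang, M.~Hajiesmaili, L.~Zhang, J.~C.~S. Lui and D.~Towsley, ``Cooperative multi-agent bandits: Distributed algorithms with optimal individual regret and constant communication costs,'' arXiv:2308.04314.
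\bibitem{Gao} Z.~Gao, Y.~Han, Z.~Ren and Z.~Zhou, ``Batched multi-armed bandits problem,'' \emph{NeurIPS}, 2019.
\bibitem{KZ} N.~Karpov and Q.~Zhang, ``Communication-efficient collaborative regret minimization in multi-armed bandits,'' \emph{AAAI}, 2024.
\bibitem{Desautels} T.~Desautels, A.~Krause and J.~Burdick, ``Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization,'' \emph{J. Mach. Learn. Res.}, 2014.
\bibitem{LS} T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge Univ. Press, 2020.
\bibitem{CFL} A.~Chandra, M.~Furst and R.~Lipton, ``Multi-party protocols,'' \emph{STOC}, 1983.
\bibitem{AS} M.~Ajtai and E.~Szemer\'edi, ``Sets of lattice points that form no squares,'' \emph{Studia Sci. Math. Hungar.}, 1974.
\bibitem{Zhao} Y.~Zhao, \emph{Graph Theory and Additive Combinatorics}. Cambridge Univ. Press, 2023.
\end{thebibliography}

\appendices

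\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $k_t$ be the matching played in slot $t$, and let $n(t)$ be the counts just before that slot. Let $n^{(l)}$ be the counts at the end of epoch $l$, so that $1\le n_e^{(l)}<2^{l+1}$. Let $g_l$ be the public gap function after epoch $l$ and its round, if there is one. Thus epoch $l$ uses $g_{l-1}$, and $g_0=0$.

Epoch $l\ge1$ begins after $N+2^l-2\ge2^l$ slots. Hence only epochs $l\le\log_2T$ begin by slot $T$, and $m(T)\le\log_2T$. From \eqref{eq:param} and $d\ge M^2$ we have
\begin{equation}\label{eq:ratios}
L_l\le L_{l+1}\le4L_l,\qquad \eps_{l'}\ge2^{-(l'-l)/2}\eps_l\quad(l'\ge l),\qquad \eps_l\ge5M2^{-l/2}.
\end{equation}

\subsection{Two deterministic lemmas}

\begin{lemma}\label{lem:count}
Let $\mathcal S$ be a finite set of slots after epoch 0, and let $n^0=n(t_0)$ for some $N<t_0\le\min\mathcal S$. Let $x>0$ and $\Gamma\ge1$. Suppose that, for all $t\in\mathcal S$,
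\[
w(k_t,n(t))\ge x\qquad\text{and}\qquad w(k_t,n^0)\le\Gamma\,w(k_t,n(t)).
\]
Then $|\mathcal S|\le4\Gamma^2\kappa d/x^2$.
\end{lemma}

\begin{proof}
Let $y_e$ be the number of slots in $\mathcal S$ that use the pair $e$. Just before the $i$th of them, the count of $e$ is at least $n_e^0+i-1\ge\max\{n_e^0,i\}$. For $q=1$, the Cauchy--Schwarz inequality gives
\[
x|\mathcal S|\le\sum_e\sum_{i\le y_e}i^{-1/2}\le2\sum_e\sqrt{y_e}\le2\sqrt{dM|\mathcal S|},
\]
which proves the claim. For $q=2$, put $\Sigma=\sum_{t\in\mathcal S}w(k_t,n(t))^2$. Then
\[
\Sigma\le\sum_e\sum_{i\le y_e}(i\,n_e^0)^{-1/2}\le2\Big(d\sum_e\frac{y_e}{n_e^0}\Big)^{1/2}
=2\Big(d\sum_{t\in\mathcal S}w(k_t,n^0)^2\Big)^{1/2}\le2\Gamma\sqrt{d\Sigma}.
\]
Hence $x^2|\mathcal S|\le\Sigma\le4\Gamma^2d$.
\end{proof}

\begin{lemma}\label{lem:explore}
For every $l\ge1$ and every matching $k$, we have $\sqrt{L_l}\,w(k,n^{(l)})\le g_{l-1}(k)+\eps_l$.
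\end{lemma}

\begin{proof}
For a slot $t$ of epoch $l$, let $I(t)=\max_k\{\sqrt{L_l}\,w(k,n(t))-g_{l-1}(k)\}$. Fix $x>0$ and consider the slots of the epoch with $I(t)\in(x,2x]$. Let $n^0$ be the counts just before the first of them. In each of these slots,
\[
\sqrt{L_l}\,w(k_t,n(t))>g_{l-1}(k_t)+x,\qquad \sqrt{L_l}\,w(k_t,n^0)\le g_{l-1}(k_t)+2x .
\]
Since $g_{l-1}\ge0$, Lemma~\ref{lem:count} applies with $\Gamma=2$. So there are at most $16\kappa dL_l/x^2$ such slots. Summing over $x=2^i\eps_l$, $i\ge0$, shows that at most $\frac{64}{75}2^l<2^l$ slots have $I(t)>\eps_l$. Thus $I(t)\le\eps_l$ in some slot of the epoch. The claim follows because widths never increase.
\end{proof}

\subsection{Accuracy of the public gaps}

The successive rewards observed on a pair $e$ form an i.i.d.\ sequence, which we extend by independent copies if $e$ is played finitely often. For independent rewards, these sequences are independent of one another. Let $\overline X_{e,n}$ be the average of the first $n$ terms, and define
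\[
Y_{e,l}=\max_{1\le n<2^{l+1}}\ \sup_{n'\ge n}\ n\,(\overline X_{e,n'}-\mu_e)^2,\qquad
W_l^2=\begin{cases}\max_eY_{e,l},&q=1,\\ \max_k\sum_{e\in k}Y_{e,l},&q=2.\end{cases}
\]
We use the events
\[
\mathcal A_l=\{W_l+\sqrt\nu\le\sqrt{L_l}/16\},\qquad
\mathcal F_l=\bigcap_{l/2<j\le l}\mathcal A_j,\qquad
\mathcal B_l=\{\max_eY_{e,l}\le4\log(dl)\}.
\]

\begin{lemma}\label{lem:conc}
For $l\ge1$, we have $\Pb(\mathcal F_l^c)\le2\ee^{-l}$ and $\Pb(\mathcal B_l^c)\le l^{-3}/16$.
\end{lemma}

\begin{proof}
Split the range of $n$ into the blocks $[2^j,2^{j+1})$, $0\le j\le l$. On block $j$, apply Fact 1 with $n=2^j$ and $x^2=y/2^{j+1}$. This gives
\[
\Pb(Y_{e,l}>y)\le2(l+1)\ee^{-y}\le4l\,\ee^{-y}.
\]
Since $d\ge4$, a union bound yields $\Pb(\mathcal B_l^c)\le4(dl)^{-3}\le l^{-3}/16$.

The same tail bound gives $\E[\ee^{Y_{e,l}/2}]\le4\sqrt l$. Hence $\E[\ee^{W_l^2/2}]$ is at most $4d\sqrt l$ for $q=1$. For $q=2$ it is at most $(4N\sqrt l)^M$, by independence. In both cases it is at most $(dl)^{2\nu}$. By Markov's inequality, $W_l^2\le4l+4\nu\log(dl)$ with probability at least $1-\ee^{-2l}$. In that event,
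\[
W_l+\sqrt\nu\le3\sqrt{l+\nu\log(dl)}\le\sqrt{L_l}/16 .
\]
Therefore $\Pb(\mathcal F_l^c)\le\sum_{j>l/2}\ee^{-2j}\le2\ee^{-l}$.
\end{proof}

The next lemma shows that the public gaps stay accurate, whether or not rounds are held.

\begin{lemma}\label{lem:gaps}
On $\mathcal F_l$, every matching satisfies $\Delta_k/2-\eps_l\le g_l(k)\le2\Delta_k+\eps_l$.
\end{lemma}

\begin{proof}
Let $Z_l$ be the least $z\ge0$ such that $\Delta_k/2-z\le g_l(k)\le2\Delta_k+z$ for all $k$. We always have $Z_l\le M$. We first show that
\begin{equation}\label{eq:rec}
Z_l\le Z_{l-1}/6+\eps_l/2\qquad\text{on }\mathcal A_l .
\end{equation}

Let $U(k)$ be the value of $k$ computed from the sample means at the end of epoch $l$, either all rounded or all unrounded. Rounding moves a mean by at most $b_l^{-2}\le(n_e^{(l)})^{-1/2}$. Put $y=(Z_{l-1}+\eps_l)/16$. By H\"older's inequality, the event $\mathcal A_l$ and Lemma~\ref{lem:explore},
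\[
|U(k)-V(k)|\le\sum_{e\in k}\frac{\sqrt{Y_{e,l}}+1}{\sqrt{n_e^{(l)}}}
\le(W_l+\sqrt\nu)\,w(k,n^{(l)})\le\frac{g_{l-1}(k)+\eps_l}{16}\le\frac{\Delta_k}8+y .
\]
It follows that $|\max U-V^*|\le y$. So the gaps $\bar g(k)=\max U-U(k)$ satisfy
\begin{equation}\label{eq:gbar}
|\bar g(k)-\Delta_k|\le\Delta_k/8+2y .
\end{equation}
If a round is held, then $g_l=\bar g$ for the rounded means. Hence $Z_l\le2y$, which gives \eqref{eq:rec}.

If no round is held, use the unrounded means and write $g=g_l=g_{l-1}$. All tests have passed, so \eqref{eq:theta} gives
\[
|U(k)-\hat V(k)|\le(g(k)+\hat\Delta+\eps_l)/16\qquad\text{for every }k .
\]
Let $\phi(k)=U(\hat k)-U(k)$. For $k\ne\hat k$ we have $\hat\Delta\le g(k)$, and therefore
\[
|\phi(k)-g(k)|\le\tfrac3{16}g(k)+\tfrac18\eps_l .
\]
This also holds for $k=\hat k$. In particular, $-\eps_l/8\le\min\phi\le0$. Since $\bar g=\phi-\min\phi$, we obtain $|\bar g(k)-g(k)|\le(g(k)+\eps_l)/4$, that is,
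\[
\tfrac45\bar g(k)-\tfrac15\eps_l\le g(k)\le\tfrac43\bar g(k)+\tfrac13\eps_l .
\]
Together with \eqref{eq:gbar}, this gives $Z_l\le\frac83y+\frac13\eps_l$, which is \eqref{eq:rec}.

On $\mathcal F_l$ we can iterate \eqref{eq:rec} over the $\lceil l/2\rceil$ epochs in $(l/2,l]$. By \eqref{eq:ratios},
\[
Z_l\le6^{-l/2}M+\frac{\eps_l}2\sum_{i\ge0}\Big(\frac{\sqrt2}6\Big)^i\le\frac{\eps_l}5+\frac{2\eps_l}3\le\eps_l.\qedhere
\]
\end{proof}

\subsection{Regret: proof of (i)}

We have $R(T)=\E\sum_{t\le T}\Delta_{k_t}$. Put $L=L_{\lceil\log_2T\rceil}$. For $l\ge2$, call epoch $l+1$ \emph{good} if $\mathcal F_{l-1}\cap\mathcal F_l$ holds. By Lemma~\ref{lem:conc}, all other epochs, including epochs 0, 1 and 2, contribute at most
\begin{equation}\label{eq:bad}
M(N+6)+\sum_{l\ge2}M2^{l+1}\cdot4\ee^{-(l-1)}\le cd .
\end{equation}

Fix $x>0$. We claim that at most $c\kappa dL/x^2$ slots $t\le T$ lie in good epochs and have $\Delta_{k_t}\in[x,2x)$. Only epochs that begin by slot $T$ are considered.

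If $\eps_l>x/4$, then $2^l<400\kappa dL/x^2$. The corresponding epochs $l+1$ have total length at most $1600\kappa dL/x^2$.

Now consider the good epochs $l+1$ with $\eps_l\le x/4$. Group them by the condition $L_{l+1}\in(\Lambda/2,\Lambda]$, where $\Lambda=L,L/2,L/4,\dots$. Fix a group, and let $\mathcal S$ be the set of its slots with $\Delta_{k_t}\in[x,2x)$. The index of $k_t$ is at least the index of $\hat k$, which is positive. So for $t\in\mathcal S$ in epoch $l+1$, Lemma~\ref{lem:gaps} gives
\[
\sqrt\Lambda\,w(k_t,n(t))\ge g_l(k_t)\ge x/2-\eps_l\ge x/4 .
\]
Let $j+1$ be the first epoch of the group, and put $n^0=n^{(j)}$. By \eqref{eq:ratios}, $L_j\ge\Lambda/8$. Lemmas~\ref{lem:explore} and~\ref{lem:gaps} give, for all $t\in\mathcal S$,
\[
\sqrt{\Lambda/8}\;w(k_t,n^0)\le g_{j-1}(k_t)+\eps_j\le4x+\eps_{j-1}+\eps_j\le5x .
\]
Thus Lemma~\ref{lem:count} applies with $\Gamma=60$, and $|\mathcal S|\le c\kappa d\Lambda/x^2$. Summing over $\Lambda$ proves the claim.

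For any $\xi>0$, apply the claim with $x=2^i\xi$, $i\ge0$. The slots in good epochs with $\Delta_{k_t}\ge\xi$ then contribute at most $c\kappa dL/\xi$ to the regret. Taking $\xi=\Dm$ gives $R(T)\le c\kappa dL/\Dm$. Here \eqref{eq:bad} is absorbed because $\kappa L\ge M\ge\Dm$.

Taking $\xi=\sqrt{\kappa dL/T}$, and adding $T\xi$ for the slots with smaller gaps, gives $R(T)\le c\sqrt{\kappa dLT}$. Here the epochs that are not good contribute at most $\min\{cd,MT\}\le\sqrt{cdMT}$, which is again absorbed.

Finally, $\kappa\nu=M$, $\log d\le2\log N$ and $M\log l\le l+M\log M$. Hence
\begin{equation}\label{eq:kL}
\kappa L_l\le c\,(\kappa\lambda_l+M\log N),
\end{equation}
so $\kappa dL\le cH(T)$. This proves (i).

\subsection{Number of rounds: proof of (ii) and (iii)}

Call epoch $l\ge2$ \emph{regular} if $\mathcal F_{l-1}\cap\mathcal F_l\cap\mathcal B_l$ holds. By Lemma~\ref{lem:conc}, the expected number of epochs $l\ge1$ that are not regular is at most
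\begin{equation}\label{eq:irreg}
1+\sum_{l\ge2}\big(2\ee^{-(l-1)}+2\ee^{-l}+l^{-3}/16\big)<3 .
\end{equation}
Define
\[
p_l=\log_2\Big(1+\frac{\lambda_l}{\nu\log(dl)}\Big).
\]

\begin{lemma}\label{lem:quiet}
Suppose that a round is held in a regular epoch $l$. Then no round is held in any epoch $l'$ with $l<l'\le l+p_l$. If in addition $4\eps_l\le\Delta$, then no round is ever held again.
\end{lemma}

\begin{proof}
Let $l'>l$, and suppose that no round is held strictly between epochs $l$ and $l'$. The test of epoch $l'$ then uses $n^\circ=n^{(l)}$ and $g=g_l$. By the definition of $Y_{e,l}$, the rounding error and $\mathcal B_l$, every pair satisfies
\begin{equation}\label{eq:dev}
\sqrt{n_e^\circ}\,|\overline X_e-\hat\mu_e|\le2\sqrt{Y_{e,l}}+1\le5\sqrt{\log(dl)}
\end{equation}
at the time of this test.

Next we bound the threshold from below. Lemma~\ref{lem:gaps}, applied at $l-1$ and at $l$, gives
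\[
g_{l-1}(k)+\eps_l\le2\Delta_k+\eps_{l-1}+\eps_l\le7\,(g_l(k)+\eps_l).
\]
By Lemma~\ref{lem:explore},
\[
\sum_{e\in k}(n_e^\circ)^{-1/2}\le\sqrt\nu\,w(k,n^{(l)})\le7\sqrt{\nu/L_l}\,(g_l(k)+\eps_l).
\]
We substitute this into \eqref{eq:theta} and use $\sqrt{L_l/\nu}=560\cdot2^{p_l/2}\sqrt{\log(dl)}$. The result is
\[
\theta_{l'}\ge5\sqrt{\log(dl)}\cdot2^{p_l/2}\min\Big\{1,\frac{\hat\Delta+\eps_{l'}}{\eps_l}\Big\}.
\]
If $l'\le l+p_l$, the minimum is at least $2^{-p_l/2}$, by \eqref{eq:ratios}. If $4\eps_l\le\Delta$, then Lemma~\ref{lem:gaps} gives $g_l(k)\ge\Delta/2-\eps_l\ge\eps_l$ for every $k$ other than the unique optimal matching. So $\hat k$ is that matching, $\hat\Delta\ge\eps_l$, and the minimum equals $1$. In either case $\theta_{l'}\ge5\sqrt{\log(dl)}$, and by \eqref{eq:dev} nobody calls a round. The lemma follows by induction on $l'$.
\end{proof}

\emph{Proof of (ii).} Let $l^*$ be the least index such that $4\eps_l\le\Delta$ for all $l\ge l^*$, with $l^*=\infty$ if $\Delta=0$. By Lemma~\ref{lem:quiet}, at most one round is held in a regular epoch $l\ge l^*$. Together with \eqref{eq:irreg}, this gives
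\begin{equation}\label{eq:m}
\E[m(T)]\le4+J .
\end{equation}
Here $J$ is the largest size of a set of integers in $[1,\min\{l^*,\log_2T\}]$ in which any two elements $l<l'$ satisfy $l'-l>p_l$.

By \eqref{eq:kL}, $\eps_l^2\le cd^2l^22^{-l}$. Since $d/\Delta\ge2$, it follows that $J\le l^*\le c\log(d/\Delta)$. This proves the first claim.

The same estimate shows that $\min\{l^*,\log_2T\}\le\ell$ for some $\ell=\log_2\tau+O(\log\log\tau)$ that depends only on $\tau$, $M$ and $N$. Uniformly over $\ell/\log^2\ell\le l\le\ell$, we have $p_l=(1+\delta+o(1))\log_2\ell$. Therefore
\[
J\le\frac{\ell}{\log^2\ell}+1+\frac{\ell}{(1+\delta+o(1))\log_2\ell}=\frac{1+o(1)}{1+\delta}\,\Psi(\tau).
\]
With \eqref{eq:m}, this proves the second claim.

\emph{Proof of (iii).} For $l\le\log_2T$ we have $p_l\ge p$, where
\[
p=\log_2\Big(1+\frac{G}{\nu\log(d\log_2T)}\Big).
\]
Since $G\ge\log_2T$, we have $p=(1-o(1))\log_2G$. Lemma~\ref{lem:quiet} and \eqref{eq:irreg} give $\E[m(T)]\le4+(\log_2T)/p$, as required. \qed

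\section{Proof of Theorem~\ref{thm:coll}}\label{app:coll}

In every extra slot, at most one player leaves $\hat k$, so all signals are received correctly. The rewards of the extra slots are not used. Hence the process restricted to the remaining slots has the law analysed in Appendix~\ref{app:upper}. The first $T$ slots contain at most $T$ of those slots. They therefore contribute regret at most $R(T)$, and at most $m(T)$ rounds are started.

An epoch without a round has no collision. An epoch with a round has at most
\[
2(M-1)+2M(M-1)N\le2M^2N
\]
slots with a collision. This proves the first claim.

An extra slot costs $\Delta_{\hat k}$, plus at most $2$ if it contains a collision. The collisions thus account for at most $4M^2N\,\E[m(T)]$. It remains to bound the cost of resting on $\hat k$.

Epoch $l$ has at most $2M^2Nb_l$ extra slots, and the matching $\hat k$ used in them satisfies $g_{l-1}(\hat k)=0$. For $l\ge2$, Lemmas~\ref{lem:conc} and~\ref{lem:gaps} and \eqref{eq:ratios} give
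\[
\E[\Delta_{\hat k}]\le2\eps_{l-1}+2M\ee^{-(l-1)}\le c\,\eps_l .
\]
For $l=1$ we have $\Delta_{\hat k}\le M\le\eps_1$. By \eqref{eq:kL}, $\eps_l\le cM\sqrt{N\log N}\,l\,2^{-l/2}$. Also $b_l\le3\cdot2^{l/4}$. The total cost of resting is therefore at most
\[
cM^3N^{3/2}\sqrt{\log N}\sum_{l\ge1}l\,2^{-l/4},
\]
and the series converges. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{The instances}

For $x\in[-\frac1{12},\frac1{12}]^3$, let $\mathcal I(x)$ be the instance with independent Bernoulli rewards and means
\[
\mu_{i,i}=\tfrac12+x_i\quad(i\le3),\qquad \mu_{1,2}=\mu_{2,3}=\mu_{3,1}=\tfrac12,\qquad\mu_{i,i}=\tfrac12\quad(3<i\le M).
\]
All other means are $0$. Put $\sigma=x_1+x_2+x_3$, so that $|\sigma|\le\frac14$.

Only two joint actions give every player a positive mean reward. One is the identity matching, with value $M/2+\sigma$. The other rotates the first three players and has value $M/2$. Every other joint action, including those with collisions or idle players, has value at most $(M-1)/2+\sum_i|x_i|\le M/2-\frac14$.

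Hence the margin of $\mathcal I(x)$ is $|\sigma|$. If $\sigma>0$, every slot in which player 1 does not play arm 1 costs at least $|\sigma|$. If $\sigma<0$, every slot in which she does play arm 1 costs at least $|\sigma|$.

Put $\gamma=\eta/5$, and take $K$ from Fact 2. Define
\[
\beta=\frac{\gamma}{60K^2},\qquad D=\frac{16\,(5K)^3}{\gamma\beta^2},\qquad\rho=\lfloor DG\rfloor .
\]
Let $\Omega=[-\frac1{50},\frac1{50}]^2$, and for $u\in\mathbb R^2$ let $x(u)=(u_1,u_2,\Delta-u_1-u_2)$. The instances $\mathcal I(x(u))$ have margin $\Delta$.

\begin{lemma}\label{lem:window}
Let $s\ge1$ be an integer with $\rho s\le T$. Draw $u$ uniformly from $\Omega$, and run the policy on $\mathcal I(x(u))$. The probability that the window of slots $(s,\rho s]$ contains no contact is at most $\eta$.
\end{lemma}

The windows $(\rho^{j-1},\rho^j]$ with $1\le j\le\lfloor\log T/\log(DG)\rfloor$ are disjoint, and they end by slot $T$. By the lemma, the expected number of contacts, averaged over $u$, is at least $1-\eta$ times the number of windows. Some $u\in\Omega$ therefore satisfies the theorem. It remains to prove the lemma.

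\subsection{Proof of Lemma~\ref{lem:window}}

Put $h=\beta/\sqrt s$. Since $\rho\ge4/\beta^2$, we have $\Delta\le(\rho s)^{-1/2}\le h/2$. Fix $u\in\Omega$. For each $a=(a_1,a_2,a_3)\in\{-2K,\dots,2K\}^3$, consider the instance $\mathcal I(x(u)+ha)$. It is well defined because $2Kh\le\frac1{150}$ and $\Delta\le\frac1{600}$. Its parameter is
\[
\sigma=\Delta+h(a_1+a_2+a_3).
\]
If $a_1+a_2+a_3\ne0$, then $\sigma$ has the sign of this sum, and $|\sigma|\ge h/2$.

\emph{Step 1: coupling the runs.} For each $i\le3$ and each integer $v$ with $|v|\le2K$, we construct an i.i.d.\ Bernoulli sequence with mean $\frac12+x_i(u)+hv$. For fixed $i$, first draw the sequence with $v=0$. Then, for each other $v$, couple the first $s$ terms maximally with the first $s$ terms of that sequence. Later terms are drawn independently. The constructions for different $i$ are independent.

For means $p,p'\in[\frac5{12},\frac7{12}]$, the Kullback--Leibler divergence of the Bernoulli laws is at most $5(p-p')^2$. By Pinsker's inequality, each coupling fails with probability at most $4Kh\sqrt s$. Let $\mathcal C$ be the event that all the couplings succeed. There are at most $15K$ of them, so
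\[
\Pb(\mathcal C^c)\le60K^2h\sqrt s=\gamma .
\]

Define \emph{run $a$} by giving the pair $(i,i)$ the reward sequence with $v=a_i$, for $i\le3$. The rewards of all other pairs, and all the randomness of the policy, are drawn independently and are common to all runs. Run $a$ then has the law of the policy on $\mathcal I(x(u)+ha)$. On $\mathcal C$, all runs coincide through slot $s$, including any round held at its end.

\emph{Step 2: wrong runs are unlikely.} Give a run the label $+$ if player 1 plays arm 1 in more than half of the slots of the window. Otherwise give it the label $-$. Call run $a$ \emph{wrong} if $a_1+a_2+a_3$ is nonzero and its sign differs from the label.

The actions of a wrong run lose at least $|\sigma|(\rho-1)s/2$ in mean reward. Its instance has a unique optimal matching, so the expected loss is at most $G/|\sigma|$. We have $\rho-1\ge DG/2$. By Markov's inequality, a given run is wrong with probability at most
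\[
\frac{2G}{\sigma^2(\rho-1)s}\le\frac{16}{\beta^2D}=\frac\gamma{(5K)^3}.
\]
Let $\mathcal G$ be the event that $\mathcal C$ holds and no run is wrong. A union bound gives $\Pb(\mathcal G)\ge1-2\gamma$.

\emph{Step 3: the absence of contacts is a pairwise condition.} Fix an outcome in $\mathcal C$, and call a run \emph{quiet} if it has no contact in the window. Start a player from the common history at the end of slot $s$. Feed her the rewards of the arms she chooses, and report no collision and no round to her. Continue until the window ends or she calls a round. We call the result her \emph{solo trajectory}. For $i\le3$, the solo trajectory of player $i$ depends on $a$ only through $a_i$. For $i>3$, it does not depend on $a$.

By induction over slots, all players follow their solo trajectories up to the first contact in the window. So a run is quiet if and only if no solo trajectory calls a round, and no two of them use the same arm in the same slot. Each of these conditions involves at most two coordinates of $a$. This has two consequences.
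\begin{itemize}
\item[(a)] If every two coordinates of $a$ agree with the corresponding coordinates of some quiet run, then run $a$ is quiet.
\item[(b)] Quiet runs with the same first coordinate have the same label.
\end{itemize}

\emph{Step 4: few runs are quiet.} Fix an outcome in $\mathcal G$. Let $\mathcal Q^+$ be the set of $(a_1,a_2)\in\{1,\dots,K\}^2$ for which run $(a_1,a_2,-a_1-a_2)$ is quiet and has label $+$. Define $\mathcal Q^-$ in the same way.

Suppose that $|\mathcal Q^+|\ge\gamma K^2$. By Fact 2, $\mathcal Q^+$ contains points $(a_1,a_2)$, $(a_1+r,a_2)$ and $(a_1,a_2+r)$ with $r>0$. Put $a_3=-a_1-a_2-r$. The three runs
\[
(a_1,a_2,a_3+r),\qquad(a_1+r,a_2,a_3),\qquad(a_1,a_2+r,a_3)
\]
are then quiet and have label $+$. By (a) and (b), run $(a_1,a_2,a_3)$ is also quiet and has label $+$. But its coordinates sum to $-r<0$, so it is wrong. This contradicts $\mathcal G$.

Hence $|\mathcal Q^+|<\gamma K^2$. The same argument with $r<0$ gives $|\mathcal Q^-|<\gamma K^2$.

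\emph{Step 5: averaging.} Let $f(u')$ be the probability that the window contains no contact on the instance $\mathcal I(x(u'))$. Run $(a_1,a_2,-a_1-a_2)$ is a run on $\mathcal I(x(u+h(a_1,a_2)))$. By Steps 2 and 4, every $u\in\Omega$ satisfies
\[
\frac1{K^2}\sum_{a_1,a_2=1}^Kf\big(u+h(a_1,a_2)\big)\le\Pb(\mathcal G^c)+2\gamma\le4\gamma .
\]
Averaging over $u$ shows that $f$ has average at most $4\gamma$ on one of the translates $\Omega+h(a_1,a_2)$. This translate covers all but a fraction $50Kh\le\gamma$ of $\Omega$. Since $0\le f\le1$, the average of $f$ on $\Omega$ is at most $5\gamma=\eta$. \qed

\end{document}
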